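\documentclass[twoside,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\theoremstyle{definition}
\newtheorem{example}{\bf Example}
\newtheorem{remark}{\bf Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gap}{gap}

\begin{document}
\title{The optimal complexity of block two-by-two systems with a positive semidefinite coupling block}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} We determine how many products with a symmetric positive semidefinite matrix $T$ are needed to solve the system $\nabla f(x)-Ty=0$, $Tx+\nabla g(y)=0$, which contains the real form of complex symmetric linear systems. Let $f$ and $g$ be $1$-strongly convex with $\kappa$-Lipschitz gradients and let $\|T\|\le\rho$, where $\kappa\ge2$ and $\rho\ge1$. For small relative error $\varepsilon$, the worst case over all dimensions is
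\[
\Theta\big(\min\{\rho,\ \kappa^{1/4}\rho^{1/2}\}\log(1/\varepsilon)\big)
\]
products, whereas a general coupling matrix is known to require order $\rho\log(1/\varepsilon)$. The upper bound is attained with a block lower triangular (BLT) preconditioner and $O(\sqrt\kappa\log(1/\varepsilon))$ gradient evaluations. The lower bound holds for randomized algorithms on linear systems whose diagonal blocks are known explicitly. For smooth convex $f$ and $g$, the optimal rate for the restricted duality gap after $k$ products is $k^{-4/3}$, in place of $k^{-1}$. In the strongly convex case we also find the complexity, up to one logarithmic factor, when $T$ is symmetric with spectrum in any given compact set containing zero.

\medskip
\noindent{\bf AMS subject classifications}: 65F10, 65F08, 65Y20, 90C47.

\medskip
\noindent{\bf Keywords}: block two-by-two systems, complex symmetric systems, block lower triangular preconditioner, GMRES, saddle point problems, lower bounds.

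\section{Introduction}\label{Sec1}

Consider the block two-by-two system
\begin{equation}\label{lin}
\mathcal{A}z=\begin{bmatrix}W_1&-T\\ T&W_2\end{bmatrix}\begin{bmatrix}x\\ y\end{bmatrix}=\begin{bmatrix}p\\ q\end{bmatrix},
\end{equation}
where $W_1,W_2\in\R^{n\times n}$ are symmetric positive definite and $T\in\R^{n\times n}$ is symmetric. For $W_1=W_2=W$ it is the real form of the complex symmetric system $(W+iT)(x+iy)=p+iq$. Unequal diagonal blocks occur, for instance, in elliptic optimal control when the state and the control carry different weights. Along with \eqref{lin} we study the nonlinear system
\begin{equation}\label{non}
\nabla f(x)-Ty=0,\qquad Tx+\nabla g(y)=0,
\end{equation}
with smooth convex $f$ and $g$. Its solutions are the saddle points of
\[
\Phi(x,y)=f(x)-\ip{Tx}{y}-g(y),
\]
and quadratic $f$ and $g$ give \eqref{lin}. Our main interest is in positive semidefinite $T$.

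Many iterations are available for equal blocks. The HSS and MHSS methods \cite{HSS,MHSS} and the method of Axelsson and Kucherov \cite{AK} solve auxiliary systems that involve $T$. The GSOR method \cite{GSOR} solves systems with $W$ only and uses $T$ through products. When the spectral radius $\rho$ of $W^{-1}T$ is large, it takes order $\rho$ iterations per digit, whatever the signs of the eigenvalues of $T$. For positive semidefinite $T$, Salkuyeh and Salimi Siahkalaei \cite{BLT} replaced the block $\alpha T$ of the GSOR preconditioner by $\alpha I$. With the resulting block lower triangular (BLT) preconditioner
\begin{equation}\label{blt}
\mathcal{G}_\alpha=\begin{bmatrix}W&0\\ \alpha I&W\end{bmatrix},\qquad\alpha>0,
\end{equation}
they reported far fewer GMRES iterations. The block $\alpha I$ retains nothing of $T$ except its sign. This raises the question of how much an iterative method can gain from that sign.

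For equal blocks one can pass to the complex matrix $I+iW^{-1}T$, for which Krylov methods need only order $\sqrt\rho$ steps per digit \cite{Freund}. This reduction is lost for general $W_1\ne W_2$ and for nonlinear systems.

To describe what is known in that case, we normalize the problem. A congruence with $W^{-1/2}$, for any symmetric positive definite reference matrix $W$, preserves the symmetry and the sign of $T$. We may therefore use the Euclidean norm. In the original variables this is the $W$-norm, and each product or gradient is followed by a solve with $W$. If $f$ and $g$ are strongly convex, then scaling $x$ and $y$ separately gives the following assumption.

\medskip
\noindent{\bf (A)} The functions $f$ and $g$ are $1$-strongly convex, and their gradients have Lipschitz constants $\kappa_1$ and $\kappa_2$. We write $\kappa=\max\{\kappa_1,\kappa_2\}$ and denote the solution by $z_*$.
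\medskip

Under (A), with $\|T\|\le\rho$, accelerated methods need $O((\sqrt\kappa+\rho)\log(1/\varepsilon))$ iterations to reduce the error by the factor $\varepsilon$; see \cite{KGR} and the recent paper \cite{LRY}. Borodich et al.\ \cite{BGK} separated this into $\sqrt{\kappa_1}$ and $\sqrt{\kappa_2}$ gradients and $\rho$ products per digit. For a general coupling matrix these orders are optimal \cite{ZHZ,BGK}. Without strong convexity, the optimal rate after $k$ products is $1/k$ \cite{OX}.

In this paper we show that both barriers can be passed when $T\succeq0$, and we find the bounds that replace them. Let $\kappa\ge2$, $\rho\ge1$, and
\begin{equation}\label{c}
c=\min\{\rho,\sqrt\kappa\}.
\end{equation}
If $-\rho_-I\preceq T\preceq\rho I$ with $0\le\rho_-\le\rho$, then for small $\varepsilon$ the optimal number of products under (A) is
\begin{equation}\label{law}
\Theta\Big(\sqrt{\rho\,(\rho_-+c)}\ \log(1/\varepsilon)\Big).
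\end{equation}
For $\rho_-=\rho$ this is the known order. For $\rho_-=0$ and $\rho=\kappa$ it is $\kappa^{3/4}\log(1/\varepsilon)$. For smooth convex $f$, $g$ and $T\succeq0$, the optimal rate is $k^{-4/3}$.

Behind \eqref{law} is a rule for an arbitrary compact set $E\subset\R$ containing $0$ and the spectrum of $T$. Let $\rho=\max_{s\in E}|s|$, put $E_c=\{s\in E:|s|\ge c\}$, and define
\begin{equation}\label{d}
d=\min\big\{\deg Q:\ Q\in\R[s],\ Q(0)=1,\ |Q|\le\tfrac12\text{ on }E_c\big\}\ \ge1.
\end{equation}
Thus $d$ is the worst-case number of MINRES steps that halve the residual, once the eigenvalues of modulus less than $c$ are discarded. We prove that, up to absolute constants, the optimal number of products per digit lies between $cd$ and $cd\log(2\rho/c)$. All results assume exact arithmetic, and the lower bounds concern the worst case over all dimensions. The constants in $O$ and $\Theta$ are absolute.

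Our method combines the BLT preconditioner with accelerated gradient sliding \cite{LO,BGK} and the relative error test of Solodov and Svaiter \cite{SS}. The lower bound is closest to that of Scaman et al.\ \cite{Scaman} for decentralized optimization, in which each link of Nesterov's chain \cite{Nesterov} is stretched across a network; see also \cite{Salim}. Those works treat a linear constraint with a given spectral gap. Here no gap is assumed, the relevant gap $c$ is set by the diagonal blocks, and the links are built by duality from \eqref{d}. The passage to randomized algorithms follows the idea of the block Krylov simulation in \cite{Chewi,DEM}.

Section \ref{Sec2} describes the method and bounds its cost. Section \ref{Sec3} proves the lower bounds. Examples are given in Section \ref{Sec4} and conclusions in Section \ref{Sec5}.

\section{The sliding block lower triangular method}\label{Sec2}

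We begin with the inner systems. For a symmetric matrix $S$ put
\[
\mathcal{A}_S=\begin{bmatrix}I&-S\\ S&I\end{bmatrix},\qquad \mathcal{G}=\begin{bmatrix}I&0\\ 2I&I\end{bmatrix}.
\]
The matrix $\mathcal G$ is \eqref{blt} with $\alpha=2$, formed after $W$ has been normalized to $I$. In the original variables its lower left block is $2W$. Given $b$, we shall need a vector $\xi$ such that
\begin{equation}\label{test}
\|\mathcal{A}_S\xi-b\|\le\tfrac12\|\xi\|.
\end{equation}
It suffices to find, for some real $\sigma$ with $|\sigma|\le1/6$ and $S'=S+\sigma I$, a vector with
\begin{equation}\label{test2}
\|\mathcal{A}_{S'}\xi-b\|\le\tfrac14\|\mathcal{A}_{S'}^{-1}b\|.
\end{equation}
Indeed, $\|\mathcal A_{S'}^{-1}\|\le1$, so the residual $r$ in \eqref{test2} satisfies $\|r\|\le\frac14(\|\xi\|+\|r\|)$. Hence $\|r\|\le\frac13\|\xi\|$, and removing the shift adds at most $\frac16\|\xi\|$.

\begin{lem}\label{Lem1}
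Let $0\preceq S'\preceq\bar sI$. Then GMRES for $\mathcal A_{S'}\xi=b$, with right preconditioner $\mathcal G$ and zero initial guess, reaches \eqref{test2} in at most $28\sqrt{1+\bar s}$ steps.
\end{lem}

\begin{proof}
An orthogonal diagonalization of $S'$ reduces $\mathcal G^{-1}\mathcal A_{S'}$ to the blocks
\[
M=(1+s)I+N,\qquad N=\begin{bmatrix}-s&-s\\ s-2&s\end{bmatrix},\qquad 0\le s\le\bar s.
\]
We have $N^2=2sI$ and $\|N\|\le2(1+s)$. Thus $M$ has the real eigenvalues $\lambda_\pm=1+s\pm\sqrt{2s}$, and for every polynomial $\psi$,
\begin{equation}\label{dd}
\psi(M)=\tfrac12\big(\psi(\lambda_+)+\psi(\lambda_-)\big)I+\psi[\lambda_-,\lambda_+]\,N,
\end{equation}
where the divided difference is a derivative if $s=0$. With $\beta=4(1+\bar s)$,
\[
\max\{\tfrac12,\tfrac14(1+s)\}\le\lambda_-\le\lambda_+\le\tfrac12\beta.
\]
Let $m=\lceil7\sqrt\beta\rceil$ and $\omega=m/\sqrt\beta\ge7$, and define
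\[
P(\lambda)=\Big(\frac{\sin m\phi}{m\sin\phi}\Big)^4,\qquad\lambda=\beta\sin^2\phi.
\]
This is a polynomial of degree $2(m-1)<28\sqrt{1+\bar s}$ with $P(0)=1$. Take
\[
\psi(\lambda)=\lambda P(\lambda)=\frac{\sin^4m\phi}{\omega^4\lambda}.
\]
On $[\lambda_-,\lambda_+]$ we have $d\lambda/d\phi=2\sqrt{\lambda(\beta-\lambda)}\ge\sqrt\beta$. Therefore
\[
|\psi|\le\frac2{\omega^4},\qquad|\psi'|\le\frac{4\omega+2}{\omega^4\lambda}\le\frac{4(4\omega+2)}{\omega^4(1+s)},
\]
and \eqref{dd} gives $\|\psi(M)\|\le(18+32\omega)/\omega^4\le242/2401$. After $\deg P$ steps, the GMRES residual is no larger in norm than
\[
P(\mathcal A_{S'}\mathcal G^{-1})b=\mathcal G\,\psi(\mathcal G^{-1}\mathcal A_{S'})\,\mathcal A_{S'}^{-1}b.
\]
Since $\|\mathcal G\|=1+\sqrt2$ and $(1+\sqrt2)\,242/2401<1/4$, the result follows.
\end{proof}

For a general spectral set we use a different polynomial.

\begin{lem}\label{Lem2}
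Let the spectrum of $T$ lie in $E$, and let $\rho$, $c$ and $d$ be as in \eqref{c} and \eqref{d}. If $S=T/c'$ with $c'\ge16c$, then a vector satisfying \eqref{test} can be computed with $O(d\log(2\rho/c))$ products with $T$.
\end{lem}

\begin{proof}
Let $Q(s)=\prod_l(1-a_ls)$ attain the minimum in \eqref{d}. Replacing each $a_l$ by its real part does not increase $|Q|$ on $\R$, so we may assume that all $a_l$ are real. Let $s_0$ maximize $|Q|$ on $[-c,c]$. Then
\[
|Q(s_0+ic')|\ge|Q(s_0)|\ge1.
\]
Put $j=\lceil2\log_2(\rho/c)\rceil$ and $v=(s-s_0)/c'$, and define
\[
P(s)=\frac{s-s_0}{ic'}\Big(\frac{Q(s)}{Q(s_0+ic')}\Big)^j.
\]
On $[-c,c]$ we have $|v|\le1/8$, so $|(1+iv)P(s)|\le|v|\sqrt{1+v^2}\le1/4$. On $E_c$ we have $|v|\le\rho/(8c)$, so $|(1+iv)P(s)|\le\frac14(\rho/c)^22^{-j}\le1/4$.

Let $S'=(T-s_0I)/c'$ and identify $\mathcal A_{S'}$ with the complex matrix $I+iS'$. Since $P(s_0+ic')=1$, the quotient $R(s)=(1-P(s))/(1+iv)$ is a polynomial of degree at most $jd$. The vector $\xi=R(T)b$ has residual $P(T)(I+iS')\mathcal A_{S'}^{-1}b$. It therefore satisfies \eqref{test2}, with $|\sigma|=|s_0|/c'\le1/16$.
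\end{proof}

We turn to the outer iteration. Let $f$ and $g$ be convex, and let their gradients have Lipschitz constants $L_1,L_2>0$. Fix $z_0=(x_0;y_0)$ and a tolerance $\eta>0$, and put
\[
n_1=\big\lceil2\sqrt{L_1/\eta}\,\big\rceil,\qquad n_2=\big\lceil2\sqrt{L_2/\eta}\,\big\rceil.
\]
The two gradients are evaluated at different frequencies. It is therefore convenient to arrange the iterates as a piecewise constant path $z(t)=(x(t);y(t))$, $0<t\le1$, built from left to right. The output is $\bar z=(\bar x;\bar y)=\int_0^1z(t)\,dt$.

The \emph{nodes} of $f$ are $t_j=(j/n_1)^2$, $0\le j\le n_1$. Let $a_j=t_j-t_{j-1}$ and $v_0=x_0$, and let $v_j$ be the mean of $x(t)$ over $(t_{j-1},t_j]$. On this interval define
\[
F_1(t)=\nabla f(\hat x_j)+\frac\eta{a_j}\big(x(t)-v_{j-1}\big),\qquad
\hat x_j=\frac1{t_j}\Big(\int_0^{t_{j-1}}x(t)\,dt+a_jv_{j-1}\Big).
\]
Both $\hat x_j$ and $v_{j-1}$ are known at time $t_{j-1}$. Define the nodes of $g$ and the function $F_2$ in the same way from $g$, $n_2$ and $y(t)$. Finally, let
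\[
F=\begin{bmatrix}F_1\\ F_2\end{bmatrix},\qquad B=\begin{bmatrix}0&-T\\ T&0\end{bmatrix}.
\]

\medskip
\noindent{\bf The sliding BLT method}: Divide $(0,1]$ into consecutive cells $I_1,\dots,I_m$ of lengths $h_1,\dots,h_m$, and set $w_0=z_0$. For $k=1,\dots,m$, determine $z(t)$ on $I_k$, with mean $\tilde z_k$, and a vector $r_k$ such that
\begin{equation}\label{step}
\begin{cases}
F(t)+B\tilde z_k+\dfrac\eta{h_k}\big(z(t)-w_{k-1}\big)=r_k\quad\text{for }t\in I_k,\\[2mm]
\|r_k\|\le\dfrac\eta{h_k}\|\tilde z_k-w_{k-1}\|,
\end{cases}
\end{equation}
and set $w_k=\tilde z_k-(h_k/\eta)r_k$. Return $\bar z$.
\medskip

We satisfy \eqref{step} in one of two ways.
\begin{itemize}
\item \emph{Explicit step.} Suppose that $h_k\|T\|\le\eta$. Solve
\[
F(t)+Bw_{k-1}+(\eta/h_k)(z(t)-w_{k-1})=0.
\]
This is a diagonal system on each piece of $I_k$ between consecutive nodes. Then \eqref{step} holds with $r_k=B(\tilde z_k-w_{k-1})$. The step takes four products with $T$.

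\item \emph{Implicit step.} Suppose that no node lies in the interior of $I_k$, and take $z(t)=\tilde z_k$ on $I_k$. The equation in \eqref{step} becomes
\[
(D+B)(\tilde z_k-w_{k-1})=b_k+r_k,\qquad D=\mathrm{diag}(\delta_1I,\delta_2I).
\]
Here $b_k$ costs two products with $T$, and $\eta/h_k\le\delta_1,\delta_2\le2\eta/h_k$. Put
\[
S=T/\sqrt{\delta_1\delta_2},\qquad b=D^{-1/2}b_k,\qquad\tilde z_k=w_{k-1}+D^{-1/2}\xi.
\]
Then $r_k=D^{1/2}(\mathcal A_S\xi-b)$, so \eqref{test} implies the inequality in \eqref{step}.
\end{itemize}

For a fixed vector $z=(x;y)$, write $\gap(\bar z;z)=\Phi(\bar x,y)-\Phi(x,\bar y)$.

\begin{lem}\label{Lem3}
The output of the sliding BLT method satisfies
\begin{equation}\label{gap}
\gap(\bar z;z)\le\eta\|z-z_0\|^2\qquad\text{for all }z\in\R^{2n}.
\end{equation}
\end{lem}

\begin{proof}
Let $\bar x_0=x_0$, and let $\bar x_j$ be the mean of $x(t)$ over $(0,t_j]$. Then
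\[
t_j\bar x_j=t_{j-1}\bar x_{j-1}+a_jv_j,\qquad\bar x_j-\hat x_j=\frac{a_j}{t_j}(v_j-v_{j-1}),\qquad\frac{L_1a_j^2}{t_j}\le\frac{4L_1}{n_1^2}\le\eta.
\]
Let $\ell\le f$ be the tangent affine function of $f$ at $\hat x_j$. By smoothness,
\begin{align*}
t_jf(\bar x_j)&\le t_{j-1}\ell(\bar x_{j-1})+a_j\ell(v_j)+\tfrac\eta2\|v_j-v_{j-1}\|^2\\
&\le t_{j-1}f(\bar x_{j-1})+a_jf(x)+a_j\ip{\nabla f(\hat x_j)}{v_j-x}+\tfrac\eta2\|v_j-v_{j-1}\|^2.
\end{align*}
By Jensen's inequality,
\begin{align*}
\frac2{a_j}\int_{t_{j-1}}^{t_j}\ip{x(t)-v_{j-1}}{x(t)-x}\,dt&\ge2\ip{v_j-v_{j-1}}{v_j-x}\\
&=\|v_j-v_{j-1}\|^2+\|v_j-x\|^2-\|v_{j-1}-x\|^2.
\end{align*}
Combining these and summing over $j$ gives
\begin{equation}\label{fpart}
f(\bar x)-f(x)\le\int_0^1\ip{F_1(t)}{x(t)-x}\,dt+\tfrac\eta2\|x-x_0\|^2.
\end{equation}
The same estimate holds for $g$.

Next, $\ip{B\tilde z_k}{\tilde z_k-z}=\ip{Bz}{\tilde z_k}$ because $B$ is skew-symmetric. The equation in \eqref{step} and Jensen's inequality therefore give
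\[
\int_{I_k}\ip{F(t)}{z(t)-z}\,dt+h_k\ip{Bz}{\tilde z_k}\le-\eta\ip{w_k-w_{k-1}}{\tilde z_k-z}.
\]
The right-hand side equals
\[
\tfrac\eta2\big(\|w_{k-1}-z\|^2-\|w_k-z\|^2\big)+\tfrac\eta2\big(\|\tilde z_k-w_k\|^2-\|\tilde z_k-w_{k-1}\|^2\big),
\]
and the last bracket is nonpositive by the inequality in \eqref{step}. Summing over $k$, we obtain
\begin{equation}\label{Bpart}
\int_0^1\ip{F(t)}{z(t)-z}\,dt+\ip{Bz}{\bar z}\le\tfrac\eta2\|z-z_0\|^2.
\end{equation}
Since $\gap(\bar z;z)=f(\bar x)-f(x)+g(\bar y)-g(y)+\ip{Bz}{\bar z}$, the result follows from \eqref{fpart}, its analogue for $g$, and \eqref{Bpart}.
\end{proof}

\begin{thm}\label{Thm1}
Let $f$ and $g$ be convex with $L_1$- and $L_2$-Lipschitz gradients, and let $-\tau_-I\preceq T\preceq\tau I$, where $\tau>0$ and $0\le\tau_-\le\tau$. For every $\eta>0$, the sliding BLT method achieves \eqref{gap} with $n_1$ evaluations of $\nabla f$, $n_2$ evaluations of $\nabla g$, and
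\[
O\bigg(1+\sqrt{\frac\tau\eta\,\min\Big\{\frac\tau\eta,\ n_1+n_2+\frac{\tau_-}\eta\Big\}}\ \bigg)
\]
products with $T$.
\end{thm}

\begin{proof}
Let $m_0=n_1+n_2+\tau_-/\eta$. If $m_0\ge\tau/\eta$, use $\lceil\tau/\eta\rceil$ equal cells and explicit steps.

Otherwise, divide $(0,1]$ at the nodes of $f$ and $g$ and, if $\tau_->0$, at the multiples of $\eta/(6\tau_-)$. This gives $m\le6m_0$ cells, on which we use implicit steps. On $I_k$ take $\sigma=h_k\tau_-/\eta\le1/6$. Then $0\preceq S+\sigma I\preceq(2h_k\tau/\eta)I$. By Lemma \ref{Lem1} and the Cauchy--Schwarz inequality, the number of products is at most a constant times
\[
\sum_{k=1}^m\sqrt{1+2h_k\tau/\eta}\le\sqrt{m(m+2\tau/\eta)}=O\big(\sqrt{m_0\tau/\eta}\big).\qedhere
\]
\end{proof}

\begin{thm}\label{Thm2}
Assume {\rm(A)}, let $\rho\ge1$ and $0<\varepsilon\le1/2$, and let $c$ be given by \eqref{c}. The restarted sliding BLT method finds $\bar z$ with $\|\bar z-z_*\|\le\varepsilon\|z_0-z_*\|$ using $O(\sqrt{\kappa_1}\log(1/\varepsilon))$ evaluations of $\nabla f$ and $O(\sqrt{\kappa_2}\log(1/\varepsilon))$ evaluations of $\nabla g$. The number of products with $T$ is
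\begin{itemize}
\item[\rm(a)] $O\big(\sqrt{\rho(\rho_-+c)}\,\log(1/\varepsilon)\big)$, if $-\rho_-I\preceq T\preceq\rho I$ with $0\le\rho_-\le\rho$;
\item[\rm(b)] $O\big(cd\log(2\rho/c)\log(1/\varepsilon)\big)$, if the spectrum of $T$ lies in a given compact set $E$ with $\max_E|s|=\rho$, and $d$ is given by \eqref{d}.
\end{itemize}
\end{thm}

\begin{proof}
Strong convexity gives $\gap(\bar z;z_*)\ge\frac12\|\bar z-z_*\|^2$. By \eqref{gap}, a run with $\eta=1/8$ halves the error, so $\lceil\log_2(1/\varepsilon)\rceil$ runs suffice. In each run $n_1\le7\sqrt{\kappa_1}$ and $n_2\le7\sqrt{\kappa_2}$. Part (a) now follows from Theorem \ref{Thm1}.

For (b), if $\rho\le\sqrt\kappa$, explicit steps take $O(\rho)=O(c)$ products per run. Otherwise $c=\sqrt\kappa$. Divide $(0,1]$ at the nodes and at the multiples of $1/(128c)$, and use implicit steps. There are $O(c)$ cells. On each of them $\sqrt{\delta_1\delta_2}\ge\eta/h_k\ge16c$, so Lemma \ref{Lem2} applies.
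\end{proof}

\begin{remark}
The gradient counts in Theorem \ref{Thm2} do not depend on $T$. For $\kappa_1,\kappa_2\ge2$ they have the order that is already needed to minimize $f$ and $g$ separately \cite{NY}, which is the case $T=0$.
\end{remark}

\section{Lower bounds and optimality}\label{Sec3}

In this section an algorithm for \eqref{lin} receives $W_1$, $W_2$, $p$ and $q$ explicitly and may compute with them at no cost. It has access to $T$ only through products with vectors, which it may choose adaptively and at random. This includes every Krylov method with a block diagonal, GSOR or BLT preconditioner, with exact solves for the diagonal blocks.

\begin{lem}\label{Lem4}
Let $E\subset\R$ be compact with $0\in E$ and $\rho=\max_E|s|\ge1$. Let $\kappa\ge2$, and let $c$ and $d$ be given by \eqref{c} and \eqref{d}. For every integer $k\ge0$ there is a system \eqref{lin} with $z_*\ne0$ and the following properties.
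\begin{itemize}
\item[\rm(a)] $I\preceq W_1\preceq\kappa I$, $W_2=I$, $q=0$, and the spectrum of $T$ lies in $E$.
\item[\rm(b)] There are $W_1$-invariant subspaces $V_0\subset\dots\subset V_k$ with $p\in V_0$ and $TV_j\subset V_{j+1}$ for $j<k$.
\item[\rm(c)] $\mathrm{dist}(z_*,V_k\times V_k)\ge\frac34\exp\big(-\frac9c(\frac kd+1)\big)\|z_*\|$.
\end{itemize}
\end{lem}

\begin{proof}
We first construct one link of a chain. By \eqref{d}, every real polynomial $Q$ of degree less than $d$ satisfies $|Q(0)|\le2\max_{E_c}|Q|$. By the separation theorem, $(1,0,\dots,0)\in\R^d$ lies in the convex hull of the vectors $\pm2(1,s,\dots,s^{d-1})$, $s\in E_c$. Hence there are $s_1,\dots,s_r\in E_c$ and nonzero real numbers $\nu_l$ such that
\[
Q(0)=\sum_l\nu_lQ(s_l)\quad(\deg Q<d),\qquad\sum_l|\nu_l|\le2.
\]
In particular $\sum_l\nu_l=1$, so the positive $\nu_l$ have sum at most $3/2$. Let $\Lambda=\mathrm{diag}(0,s_1,\dots,s_r)$, and define $u,v\in\R^{r+1}$ by
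\[
u_0=v_0=1,\qquad u_l=\sqrt{|\nu_l|},\qquad v_l=-\mathrm{sign}(\nu_l)\sqrt{|\nu_l|}.
\]
Then $\|u\|^2=\|v\|^2\le3$ and
\begin{equation}\label{orth}
v^{\top}\Lambda^ju=0,\qquad0\le j<d.
\end{equation}
Put $G=(I+\Lambda^2)^{-1}$, $a=u^{\top}Gu=v^{\top}Gv$ and $a'=u^{\top}Gv$. Since $|s_l|\ge c\ge1$,
\[
a'=1-\sum_l\frac{\nu_l}{1+s_l^2}\ge\frac14,\qquad0\le a-a'=2\sum_{\nu_l>0}\frac{\nu_l}{1+s_l^2}\le\frac3{c^2}.
\]
We can therefore define $\gamma>0$ by
\begin{equation}\label{gamma}
a'\cosh\gamma=a+6/c^2.
\end{equation}
Then $\gamma^2/2\le\cosh\gamma-1\le36/c^2$, so $\gamma<9/c$.

Now take the direct sum of $J>k+1$ copies of $\R^{r+1}$. Let $u^{(j)}$ and $v^{(j)}$ denote $u$ and $v$ in the $j$th copy, and let $\ell_j=u^{(j+1)}-v^{(j)}$ for $1\le j<J$. Define
\[
T=\Lambda\oplus\dots\oplus\Lambda,\qquad W_1=I+\frac{c^2}{12}\sum_{j=1}^{J-1}\ell_j\ell_j^{\top},\qquad W_2=I,\qquad p=u^{(1)},\qquad q=0.
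\]
The $\ell_j$ are mutually orthogonal by \eqref{orth}, and $\|\ell_j\|^2\le6$. Thus $W_1\preceq(1+c^2/2)I\preceq\kappa I$, which proves (a).

For $0\le l<d$, let $V_{jd+l}$ be the sum of the first $j$ copies and the subspace $\mathrm{span}\{u,\Lambda u,\dots,\Lambda^lu\}$ of copy $j+1$. It contains $\ell_1,\dots,\ell_j$, and by \eqref{orth} it is orthogonal to $\ell_{j+1},\dots,\ell_{J-1}$. Hence it is invariant under $W_1$. The other statements in (b) follow directly from the definition.

To find the solution, let $\phi_j=\sinh((J-j)\gamma)/\sinh(J\gamma)$, and let $x$ have the components
\[
x^{(j)}=G(\phi_{j-1}u-\phi_jv),\qquad1\le j\le J.
\]
Since $\phi_0=1$ and $\phi_J=0$, we have $(I+T^2)x=p+\sum_j\phi_j\ell_j$. By \eqref{gamma},
\[
\ell_j^{\top}x=2a\phi_j-a'(\phi_{j-1}+\phi_{j+1})=2(a-a'\cosh\gamma)\phi_j=-\frac{12}{c^2}\phi_j.
\]
Therefore $(W_1+T^2)x=p$, and $z_*=(x;-Tx)$.

We have $0\le\phi_j\le e^{-\gamma j}$, and $\phi_j\to e^{-\gamma j}$ as $J\to\infty$. By dominated convergence, the sequence of components of $z_*$ converges in $\ell^2$ to $(e^{-\gamma(j-1)}\zeta)_{j\ge1}$ for a fixed vector $\zeta$. This vector is nonzero because $u$ and $v$ are independent. The subspace $V_k$ lies in the first $j_0=\lfloor k/d\rfloor+1$ copies. The norm of the part of $z_*$ outside these copies, divided by $\|z_*\|$, tends to $e^{-\gamma j_0}$. So (c) holds for large $J$.
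\end{proof}

\begin{thm}\label{Thm3}
Let $E$, $\kappa$, $c$ and $d$ be as in Lemma \ref{Lem4}, and let $0<\varepsilon<1/2$. Suppose that on every system \eqref{lin} with property {\rm(a)} of that lemma, an algorithm uses at most $k$ products with $T$ and returns $\hat z$ with $\|\hat z-z_*\|\le\varepsilon\|z_*\|$ with probability at least $1/2$. Then
\begin{equation}\label{lower}
k\ge d\Big(\frac c9\log\frac1{2\varepsilon}-1\Big).
\end{equation}
This remains true if the algorithm is given $\|z_*\|$.
\end{thm}

\begin{proof}
Take the system of Lemma \ref{Lem4}, with blocks of order $n$ and solution $(x;y)$. Let $K=4n(k+2)$ and fix a unit vector $e\in\R^K$. We identify $\R^n\otimes\R^K$ with the $n\times K$ matrices. Let $U$ be Haar distributed in the group of orthogonal transformations of this space that commute with $\widehat W=W_1\otimes I$. Run the algorithm on the data
\[
\widehat W,\qquad I,\qquad U(T\otimes I)U^{\top},\qquad U(p\otimes e),\qquad0,
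\]
in place of $W_1,W_2,T,p,q$. This system has property (a). Its solution is $(U(x\otimes e);U(y\otimes e))$, whose norm does not depend on $U$.

Condition on the random choices of the algorithm, and reveal $U$ gradually. We use the following consequence of the invariance of Haar measure. Suppose that $U$ has been revealed on a $\widehat W$-invariant subspace $X$. Then, conditionally and independently in each eigenspace of $\widehat W$, it maps the orthogonal complement of $X$ onto that of $UX$ by a uniformly distributed isometry.

We claim that the first $j$ products can be answered while revealing $U$ only on
\[
X_j=V_j\otimes e+\R^n\otimes Z_j,
\]
where $Z_j\subset\R^K$ is spanned by the rows of $j$ independent standard Gaussian $n\times K$ matrices. These subspaces are $\widehat W$-invariant. By the choice of $K$, none of them contains a whole eigenspace. For $j=0$, the restriction of $U$ to $X_0$ determines the right-hand side.

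Let $\xi$ be the next query. In each eigenspace, consider the component of $\xi$ orthogonal to $UX_j$. If it is nonzero, its preimage under $U$ has a uniformly distributed direction in the part of that eigenspace orthogonal to $X_j$. We generate these directions by projecting a new Gaussian matrix onto those parts, and we add its rows to $Z_j$ to form $Z_{j+1}$. The eigenprojections of $\widehat W$ act on the first tensor factor only. Hence
\begin{equation}\label{query}
U^{\top}\xi\in V_j\otimes e+\R^n\otimes Z_{j+1}.
\end{equation}
By property (b), $(T\otimes I)U^{\top}\xi\in X_{j+1}$. We now reveal $U$ on the rest of $X_{j+1}$, according to its conditional distribution. This determines the answer to the query and proves the claim.

After $k$ products, apply the argument for \eqref{query} to the two parts $\hat x$ and $\hat y$ of the output, without enlarging $V_k$. We find that $U^{\top}\hat x$ and $U^{\top}\hat y$ lie in $V_k\otimes e+\R^n\otimes Z$, where $Z=Z_{k+2}$. Let $\Pi$ and $\Pi'$ be the orthogonal projections onto $V_k^\perp$ and $Z^\perp$. Then $\Pi\otimes\Pi'$ annihilates both vectors, so the error is at least
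\[
\big(\|\Pi x\|^2+\|\Pi y\|^2\big)^{1/2}\,\|\Pi'e\|.
\]
The subspace $Z$ is uniformly distributed of dimension $K/4$, so $1-\|\Pi'e\|^2$ has mean $1/4$. By Markov's inequality, $\|\Pi'e\|\ge2/3$ with probability at least $11/20$. This event meets the event that the algorithm succeeds. Property (c) then gives
\[
\varepsilon\ge\tfrac12\exp\big(-\tfrac9c(\tfrac kd+1)\big),
\]
which is \eqref{lower}.
\end{proof}

The right-hand side of \eqref{lower} is at least $\frac1{20}cd\log(1/\varepsilon)$ if $\varepsilon\le e^{-20}$. It is at least $cd/26$ if $\varepsilon=1/4$ and $c\ge26$. Together with Theorem \ref{Thm2}(b), the first estimate proves the rule for general $E$ stated in Section \ref{Sec1}. For intervals no logarithmic gap remains.

\begin{thm}\label{Thm4}
There is an absolute constant $\varepsilon_0>0$ such that the following statements hold, both for deterministic algorithms and for randomized algorithms with success probability at least $1/2$.
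\begin{itemize}
\item[\rm(a)] Let $\kappa\ge2$, $\rho\ge1$, $0\le\rho_-\le\rho$ and $0<\varepsilon\le\varepsilon_0$. Consider the systems \eqref{non} satisfying {\rm(A)} and $-\rho_-I\preceq T\preceq\rho I$. The worst-case number of products with $T$ needed to achieve $\|\hat z-z_*\|\le\varepsilon\|z_*\|$ is
\[
\Theta\Big(\sqrt{\rho\big(\rho_-+\min\{\rho,\sqrt\kappa\}\big)}\ \log(1/\varepsilon)\Big).
\]
\item[\rm(b)] Let $0<\eta\le\varepsilon_0\min\{L,\tau\}$. Consider the systems \eqref{non} in which $f$ and $g$ are convex with $L$-Lipschitz gradients, $0\preceq T\preceq\tau I$, and some solution has norm at most $R$. The worst-case number of products with $T$ needed to achieve $\max_{\|z\|\le R}\gap(\hat z;z)\le\eta R^2$ is
\[
\Theta\big(\min\{\tau/\eta,\ L^{1/4}\tau^{1/2}\eta^{-3/4}\}\big).
\]
In particular, the optimal gap after $k$ products is of order $L^{1/3}\tau^{2/3}R^2k^{-4/3}$ as $k\to\infty$.
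\end{itemize}
\end{thm}

\begin{proof}
The upper bounds are Theorems \ref{Thm2}(a) and \ref{Thm1} with $z_0=0$.

For the lower bound in (a), the substitution $(x;y)\mapsto(y;-x)$ exchanges the diagonal blocks, so we may assume $\kappa=\kappa_1$. We apply Theorem \ref{Thm3} to $E=[-\rho_-,\rho]$ and estimate $d$. Let $Q$ attain the minimum in \eqref{d}.

The maximum $M\ge1$ of $|Q|$ on $[0,\rho]$ is attained in $[0,c)$, and $|Q(c)|\le M/2$. So $|Q'|\ge M/(2c)$ somewhere in $[0,c]$. Markov's polynomial inequality $|Q'|\le2d^2M/\rho$ gives
\[
cd\ge\tfrac12\sqrt{\rho c}.
\]
If $\rho_-\ge2c$, let $M$ instead be the maximum of $|Q|$ on $E$. In the same way, $|Q'(s)|\ge M/(2c)$ for some $|s|\le c$. Bernstein's inequality
\[
|Q'(s)|\le\frac{dM}{\sqrt{(\rho-s)(s+\rho_-)}}\le\frac{2dM}{\sqrt{\rho\rho_-}}
\]
gives $cd\ge\frac14\sqrt{\rho\rho_-}$. If $\rho_-<2c$, this follows from the previous bound. In all cases $cd\ge\frac16\sqrt{\rho(\rho_-+c)}$, which proves (a).

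For (b), let $\mu=32\eta$, $\kappa=L/\mu$, $\rho=\tau/\mu$ and $E=[0,\rho]$. If $\varepsilon_0$ is small, then $c\ge26$. Multiply the systems in the proof of Theorem \ref{Thm3} by $\mu$, and scale the right-hand side so that $\|z_*\|=R$. These systems belong to the class in (b), and they satisfy $\gap(\hat z;z_*)\ge\frac\mu2\|\hat z-z_*\|^2$. A successful output therefore has $\|\hat z-z_*\|\le R/4$. This takes at least $cd/26\ge\sqrt{\rho c}/52$ products, which is the stated order.
\end{proof}

\begin{remark}
For $\sqrt\kappa\le\rho$, the count in (a) depends on $\rho_-$ and $\kappa$ only through $\rho_-+\sqrt\kappa$. Allowing a diagonal block to have condition number $\kappa$ thus costs as much as allowing $T$ to have negative eigenvalues down to $-\sqrt\kappa$. Semidefiniteness improves the order exactly when $\rho/\sqrt\kappa$ is large.
\end{remark}

\begin{remark}
Suppose that one operation may apply any function of $T$ to a vector, as the shifted solves of HSS and MHSS do. The proof of Theorem \ref{Thm3} then applies to the subspaces $V_0,V_d,V_{2d},\dots$ and gives \eqref{lower} with $d$ replaced by $1$. The proof of Theorem \ref{Thm2}(b), with exact inner solves, uses $O(c)$ operations per run. So for small $\varepsilon$ the optimal number of such operations is $\Theta(c\log(1/\varepsilon))$.
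\end{remark}

\section{Examples}\label{Sec4}

The counts in this section follow from the theorems above. We report no numerical experiments, and the constants in Section \ref{Sec2} have not been optimized.

\begin{example}
Let $I\preceq W_1,W_2\preceq\kappa I$ and $0\preceq T\preceq\kappa I$, so that $\mathcal A$ has condition number at most $2\kappa$. Products with the individual blocks can be read off from $\mathcal A(x;0)$ and $\mathcal A(0;y)$. Conversely, a product with $\mathcal A$ or $\mathcal A^{\top}$ needs only two products with $T$. By Theorems \ref{Thm2} and \ref{Thm4}, the optimal number of products with $\mathcal A$ and $\mathcal A^{\top}$ is
\[
\Theta\big(\kappa^{3/4}\log(1/\varepsilon)\big)
\]
for $\kappa\ge2$ and small $\varepsilon$. The exponent is $1/2$ for symmetric positive definite systems and $1$ for general systems \cite{DEM}. Intermediate exponents also occur in \cite{Angle}. There they concern transpose-free methods and depend on an angular gap in the spectrum.
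\end{example}

\begin{example}
Let $W_1,W_2\succeq I$ be arbitrarily ill-conditioned, with
\[
\chi^{-1}W_1\preceq W_2\preceq\chi W_1,\qquad0\preceq T\preceq\rho I,
\]
where $\chi\ge2$ and $\rho\ge1$. The reference matrix $W=(W_1^{-1}+W_2^{-1})^{-1}$ satisfies $W\preceq W_1,W_2\preceq(1+\chi)W$ and $T\preceq2\rho W$. Hence $O(\min\{\rho,\chi^{1/4}\rho^{1/2}\})$ products with $T$ per digit suffice in the $W$-norm. This is optimal, since the systems of Theorem \ref{Thm3} with $\kappa=\chi$ belong to this class and have $\frac12I\preceq W\preceq I$. For linear systems, the loss relative to the complex symmetric count $\sqrt\rho$ is therefore caused by the mismatch between the diagonal blocks.
\end{example}

\begin{example}
Let $K$ be the five-point matrix for $-\Delta$ with mesh size $h$, so that $0\preceq K\preceq8h^{-2}I$. Consider the control problem of minimizing $f(x)+\psi(u)$ subject to $Kx=u$. Assume that $f$ and $\psi$ are smooth and strongly convex with constants independent of $h$, and that the gradient of the conjugate function $\psi^*$ is available. The optimality system is \eqref{non} with $T=K$ and $g(y)=\psi^*(-y)$. The bound of \cite{BGK} gives order $h^{-2}$ applications of the stencil per digit. Theorem \ref{Thm2} gives order $h^{-1}$, again with a number of gradient evaluations independent of $h$ and with no linear solves involving $K$.
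\end{example}

Table \ref{Tbl1} evaluates the general rule for five spectral sets. The last two values of $d$ follow from the usual Chebyshev estimates. The table shows that the orders found in \cite{ZHZ}, \cite{Scaman} and \cite{Salim}, for three different problems, all appear as values of $cd$.

\begin{table}[!ht]
\centering
\caption{Orders of $d$ and $cd$, for $\sqrt\kappa\le\rho_0\le\rho$ and $0\le\rho_-\le\rho$.}\label{Tbl1}
\medskip
\begin{tabular}{lccl}\hline
$E$&$d$&$cd$&Compare\\ \hline
$[-\rho,\rho]$&$\rho/\sqrt\kappa$&$\rho$&\cite{ZHZ}\\[1mm]
$[0,\rho]$&$\rho^{1/2}\kappa^{-1/4}$&$\rho^{1/2}\kappa^{1/4}$&Theorem \ref{Thm4}\\[1mm]
$[-\rho_-,\rho]$&$\sqrt{\rho(\rho_-+\sqrt\kappa)/\kappa}$&$\sqrt{\rho(\rho_-+\sqrt\kappa)}$&Theorem \ref{Thm4}\\[1mm]
$\{0\}\cup[\rho_0,\rho]$&$\sqrt{\rho/\rho_0}$&$\sqrt{\kappa\rho/\rho_0}$&\cite{Scaman}\\[1mm]
$\{0\}\cup\pm[\rho_0,\rho]$&$\rho/\rho_0$&$\sqrt\kappa\,\rho/\rho_0$&\cite{Salim}\\ \hline
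\end{tabular}
\end{table}

\section{Conclusion}\label{Sec5}

The sign information used by the BLT preconditioner remains useful for unequal diagonal blocks and for nonlinear systems. Under (A), with $\kappa\ge2$ and $\rho\ge1$, a positive semidefinite coupling block lowers the optimal number of products per digit from order $\rho$ to order $\min\{\rho,\kappa^{1/4}\rho^{1/2}\}$. For smooth convex $f$ and $g$ it improves the optimal rate from $k^{-1}$ to $k^{-4/3}$. The sliding BLT method attains both bounds, and no algorithm that uses $T$ through products improves their order in the worst case. For a general spectral set containing zero, our bounds differ by the factor $\log(2\rho/c)$. Closing this gap, and finding the optimal order for sets that do not contain zero, are left open.

\end{document}
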